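# A Converse of the Linearized Controllability Test for Two Classes of Semilinear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear system is locally exactly controllable if its linearization along some trajectory from the equilibrium back to the equilibrium is exactly controllable. We ask whether such a trajectory has to exist. For systems on separable Hilbert spaces with bounded input operator, we answer positively in two cases: completely continuous nonlinearities, and a class of hyperbolic systems on closed manifolds that includes wave equations with derivative nonlinearities. For these systems, local exact controllability with arbitrarily small inputs and states is equivalent to the existence of arbitrarily small closed trajectories with exactly controllable linearization, possibly on longer time intervals. For analytic nonlinearities and a fixed control time, the loss of time is bounded explicitly. In general the answer is negative: we construct a transport system on the real line that is exactly controllable in arbitrarily short time, although none of its linearizations is exactly controllable.

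## 1. Introduction

The exact controllability of a nonlinear partial differential equation is usually proved by linearization. Kolar and Schöberl (2020) do this for semilinear systems by applying the local surjectivity theorem to the controllability map $S_\tau$ at the input $u=0$. On the way, they identify $DS_\tau(u)$ for other inputs $u$ with the controllability map of the linearization along the corresponding trajectory. Their argument therefore works equally well at any *regular loop*, that is, any input with $S_\tau(u)=0$ for which $DS_\tau(u)$ is surjective. This is the principle of the return method, see Coron (2007) and, for coupled wave equations, Zhang (2017). Here we ask whether local exact controllability always arises in this way.

In finite dimensions, results of this type are classical. Sussmann (1976) and Grasse (1992) derive normal reachability from controllability, and Sontag (1992) and Coron (1994) obtain controllable linearizations from Lie algebraic rank conditions. These arguments count dimensions, and we know of no counterpart for infinite-dimensional state spaces. There, the linearization at the origin may miss infinitely many directions, and different targets may require different reference trajectories.

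We prove a converse under two assumptions, (C1) and (C2), on the behaviour of the system along weakly convergent sequences. Local exact controllability with arbitrarily small inputs and states is then equivalent to the existence of arbitrarily small regular loops, where the time intervals are not prescribed (Theorem 8). In particular, such controllability implies local null controllability, and the ability to steer between nearby states survives small perturbations of the system (Corollary 9). We verify the assumptions for completely continuous nonlinearities and for a class of hyperbolic systems on closed manifolds. We also show that neither assumption can be omitted.

The main new step is a counting argument, which concatenates a bounded number of loops into one loop whose linearization misses only finitely many directions. These directions are then recovered by a maximal rank argument in the tradition of Krener (1974) and Grasse (1992), see also Boscain et al. (2023). Linearizing along weakly convergent sequences is an idea of Gérard (1996). The pseudodifferential description of Gramians goes back to Dehman and Lebeau (2009), and was extended to wave systems by Cui et al. (2020).

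## 2. Preliminaries

All Hilbert spaces are real and separable. The *corank* of a bounded operator $L:H\to X$ is the codimension of its range. If it is finite, the range is closed. A *test sequence* is a sequence of unit vectors that converges weakly to zero. The corank of $L$ is finite exactly when $LL^*$ is Fredholm. By Weyl's criterion, it is thus infinite exactly when $L^*e_n\to0$ for some test sequence $(e_n)$.

**Lemma 1.** The corank is upper semicontinuous in the operator norm. If an analytic family of operators on a connected analytic Hilbert manifold has finite corank everywhere, then the minimal corank is attained on a dense open set.

*Proof.* Let $L$ have finite corank $k$ and range $R$. Write an operator $L'$ near $L$ in blocks from $(\ker L)^\perp\oplus\ker L$ to $R\oplus R^\perp$. Then $L'_{11}$ is invertible, and $L'$ has corank
$$k-\operatorname{rank}\big(L'_{22}-L'_{21}(L'_{11})^{-1}L'_{12}\big).$$
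This gives the first claim. For an analytic family, the closed set where the corank is not minimal is locally the common zero set of analytic minors. By the identity theorem its interior is closed, and hence empty. $\square$

The local surjectivity theorem states that a $C^1$ map with surjective derivative at $p$ sends neighborhoods of $p$ to neighborhoods of the image of $p$. We also need the following form of the rank theorem. For both, see Abraham et al. (1988).

**Theorem 2.** (Rank Theorem) Let $\pi$ be a $C^1$ map from a Hilbert manifold to $X$, and let $D\pi$ have constant finite corank $k$ near $p$. Then $\pi$ is a submersion from a neighborhood of $p$ onto an embedded $C^1$ submanifold of codimension $k$.

For $k>0$, such a submanifold is nowhere dense. By the inverse function theorem, two nested embedded submanifolds of the same finite codimension coincide near each point of the smaller one.

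## 3. Semilinear Systems

The systems under study are
$$\dot x(t)=Ax(t)+f(x(t))+Bu(t).\tag{1}$$
Here $A$ generates a strongly continuous semigroup $T(t)$ on $X$, and $B:U\to X$ is bounded. The map $f:X\to X$ is $C^1$, with $f(0)=0$, $Df(0)=0$, and $Df$ bounded on bounded sets.

For $u\in L_2([0,\theta];U)$, let $\phi_\theta(x,u)$ be the value at time $\theta$ of the mild solution starting at $x$, whenever it exists. Apply the implicit function theorem to the integral equation in $C([0,\theta];X)$. It shows that the domain of $\phi_\theta$ is open and that the trajectory is a $C^1$ function of $(x,u)$, analytic if $f$ is analytic. The derivatives
$$P(x,u)=D_x\phi_\theta(x,u),\qquad L(x,u)=D_u\phi_\theta(x,u)$$
are the transition operator and the controllability map of the linearized system
$$\Delta\dot x(t)=\big(A+Df(x(t))\big)\Delta x(t)+B\Delta u(t).\tag{2}$$
We denote the corank of $L(x,u)$ by $\kappa(x,u)$. For the initial state zero, we write
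$$S_\theta(u)=\phi_\theta(0,u),\qquad L_u=DS_\theta(u),\qquad G_u=L_uL_u^*.$$
The operator $G_u$ is the Gramian of (2). An input is *admissible* if $S_\theta(u)$ exists.

**Definition 3.** The *corank* of an admissible input $u$ on $[0,\theta]$ is $\kappa(0,u)$, and its *size* is
$$|u|=\|u\|_{L_2}+\max_{0\le t\le\theta}\|S_t(u)\|.$$
The input is *regular* if its corank is zero, and it is a *loop* if $S_\theta(u)=0$. The system is *$r$-controllable on $[0,\tau]$* if $\{S_\tau(u):|u|<r\}$ is a neighborhood of the origin.

Thus $u$ is regular exactly when (2) is exactly controllable. If the zero input on $[0,\tau]$ is regular, which is the case treated by Kolar and Schöberl (2020), the system is $r$-controllable on $[0,\tau]$ for every $r>0$.

We do not assume that $T(t)$ is a group. Controllability itself provides enough invertibility.

**Lemma 4.** Let (1) be $r$-controllable on $[0,\tau]$. For all $\theta,\varrho>0$ there is $c>0$ such that $P(x,u)$ has a linear right inverse of norm at most $1/c$ along every trajectory of duration at most $\theta$ that stays in the ball of radius $\varrho$.

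*Proof.* The range of $g\mapsto\int_0^\tau T(\tau-s)g(s)\,ds$ on $L_2([0,\tau];X)$ contains the image of $S_\tau$. This operator is therefore surjective, and its adjoint is bounded below. Put $M=\sup_{[0,\tau]}\|T(t)\|$. For unit vectors $\psi$ and $t\le\tau$, we get
$$0<c_0\le\int_0^\tau\|T(s)^*\psi\|^2ds\le M^2t+M^2\tau\|T(t)^*\psi\|^2.$$
Hence $\|T(t)^*\psi\|\ge c_1>0$ for all small $t$.

By Gronwall's lemma, the transition operator of (2) over a short interval of length $t$ differs from $T(t)$ by $O(t)$, uniformly for the trajectories in question. Its adjoint is thus bounded below by $c_1/2$ for small $t$. Composing a bounded number of these operators gives $\|P(x,u)^*\psi\|\ge c$, and $P^*(PP^*)^{-1}$ is the required right inverse. $\square$

We write $v*u$ for the input $v$ followed by $u$, and $0_t$ for the zero input of duration $t$. If $v$ steers $x$ to $x'$, the chain rule gives
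$$L(x,v*u)(h_1*h_2)=P(x',u)L(x,v)h_1+L(x',u)h_2.\tag{3}$$
Under the hypothesis of Lemma 4, taking preimages under $P(x',u)$ preserves codimensions. Hence
$$\begin{aligned}\kappa(x,v*u)&=\operatorname{codim}\big(\operatorname{Ran}L(x,v)+P(x',u)^{-1}\operatorname{Ran}L(x',u)\big)\\&\le\min\{\kappa(x,v),\kappa(x',u)\}.\end{aligned}\tag{4}$$
Under the same hypothesis, $\phi_\theta$ is a submersion, so
$$\Gamma_\theta=\{(x,u):\phi_\theta(x,u)=0\}$$
is a $C^1$ manifold, analytic if $f$ is analytic. Its tangent space is $\{(\xi,h):P\xi+Lh=0\}$. The projection $\pi:\Gamma_\theta\to X$, $\pi(x,u)=x$, therefore satisfies
$$\operatorname{Ran}D\pi(x,u)=P(x,u)^{-1}\operatorname{Ran}L(x,u).\tag{5}$$
In particular, $D\pi$ has corank $\kappa$.

## 4. Surjectivity of the Derivative of the Controllability Map

The converse rests on two further assumptions.

**(C1)** If $x\in X$ and $h_n\rightharpoonup0$, then
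$$\|f(x+h_n)-f(x)-Df(x)h_n\|\to0.$$

**(C2)** There is $d\ge0$ with the following property. For all $\theta,r>0$ there is $C>0$ such that, for every $\eta\in(0,1)$, one can choose at most $C\eta^{-d}$ test sequences $(e^i_n)_n$ so that every admissible input $u$ on $[0,\theta]$ of size at most $r$ and of infinite corank satisfies
$$\limsup_{n\to\infty}\langle G_ue^i_n,e^i_n\rangle\le\eta\quad\text{for some }i.$$

Assumption (C1) is a weak-topology version of the remainder estimate (B1) of Kolar and Schöberl (2020). Assumption (C2) says that polynomially many tests detect a loss of controllability at high frequencies. Throughout, we put
$$N=\lfloor d\rfloor+1.$$

We first show that $S_\tau$ is asymptotically affine along weakly convergent inputs (Lemma 5). This leads to a loop of finite corank (Theorem 6). We then show that a positive corank which cannot be lowered confines the system to a submanifold (Lemma 7).

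**Lemma 5.** Assume (C1), and let $v_n$ be admissible inputs on $[0,\tau]$ of size at most $r$. Along a subsequence, $v_n$ converges weakly to an admissible input $v$ of size at most $r$, and
$$\|S_\tau(v_n)-S_\tau(v)-L_v(v_n-v)\|\to0.$$

*Proof.* Put $x_n(t)=S_t(v_n)$. Along a subsequence, $v_n\rightharpoonup v$ and $f(x_n)\rightharpoonup g$ in $L_2$. Then, for every $t$,
$$x_n(t)\rightharpoonup x(t):=\int_0^tT(t-s)\big(g(s)+Bv(s)\big)ds.$$
The functions $\rho_n=f(x_n)-f(x)-Df(x)(x_n-x)$ are uniformly bounded, and by (C1) they tend to zero pointwise. In particular $f(x_n(t))\rightharpoonup f(x(t))$, so $g=f(x)$. Thus $x$ is the trajectory of $v$, and $|v|\le r$ by weak lower semicontinuity.

The difference $x_n-x$ solves (2) with input $v_n-v$ and the additional source $\rho_n$. Since $\rho_n\to0$ in $L_1$ by dominated convergence, Gronwall's lemma gives the claim. $\square$

If the targets $S_\tau(v_n)$ converge weakly to zero, then $v$ is a loop whose linearization reaches these targets asymptotically. However, this loop depends on the targets. The next theorem removes that dependence.

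**Theorem 6.** Assume (C1) and (C2), and let (1) be $r$-controllable on $[0,\tau]$. Then there is a loop on $[0,N\tau]$ of size at most $Nr$ and of finite corank.

*Proof.* Choose $\delta>0$ such that all states of norm less than $\delta$ are reached by inputs of size less than $r$. Let $c$ and $C$ be the constants of Lemma 4 and (C2) for the duration $N\tau$ and the bound $Nr$. Put $K=(4r/(c\delta))^2$. Since $N>d$, we can fix $\eta\in(0,1)$ with
$$CK^N\eta^{N-d}<1.\tag{6}$$
Let $(e_n^i)_n$, $i\in I_0$, be the corresponding test sequences.

We first make these sequences asymptotically orthogonal. Let $\mathcal G$ consist of the identity and the Gramians of all admissible inputs of durations $\tau,\dots,N\tau$. This set is separable in the operator norm, because $G_u$ depends continuously on $u$. After replacing each test sequence by a subsequence, we may assume that
$$\langle Ge^i_n,e^{i'}_n\rangle\to0\qquad(i\ne i',\ G\in\mathcal G).\tag{7}$$
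Indeed, select the $n$-th terms successively in $i$. By weak convergence, each can be taken so far out that its products with the $n$-th terms already selected are below $1/n$ in modulus, for the first $n$ members of a dense sequence in $\mathcal G$. Passing to subsequences preserves the property in (C2).

We now construct loops $w_j$ of duration $j\tau$ and size at most $jr$, starting with the empty loop $w_0$. We require that the sets
$$I_j=\Big\{i\in I_0:\limsup_{n\to\infty}\langle G_{w_j}e_n^i,e_n^i\rangle\le\eta\Big\}$$
satisfy
$$\#I_{j+1}\le K\eta\,\#I_j.\tag{8}$$
We will take $w_{j+1}=v*w_j$ for a loop $v$. With $P=P(0,w_j)$, formula (3) gives
$$G_{w_{j+1}}=PG_vP^*+G_{w_j},\tag{9}$$
so that $I_{j+1}\subset I_j$. If $I_j$ is empty, take $v=0_\tau$. Otherwise, put
$$y_n=(\#I_j)^{-1/2}\sum_{i\in I_j}e^i_n.$$
Then $y_n\rightharpoonup0$, and $\|y_n\|\to1$ by (7).

Let $R$ be the right inverse of $P$ from Lemma 4. For large $n$ there are inputs $v_n$ of size less than $r$ with $S_\tau(v_n)=\frac{c\delta}{2}Ry_n$. Let $v$ be given by Lemma 5. The targets converge weakly to zero, so $v$ is a loop, and along a subsequence
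$$\Big\|PL_v(v_n-v)-\frac{c\delta}{2}y_n\Big\|\to0.$$
Take the inner product with $b_n=\sum_{i\in I_{j+1}}e^i_n$. By (7), (9) and $\|v_n-v\|_{L_2}\le2r$,
$$\frac{c\delta}{2}\,\frac{\#I_{j+1}}{\sqrt{\#I_j}}\le2r\limsup_{n\to\infty}\langle G_{w_{j+1}}b_n,b_n\rangle^{1/2}\le2r\sqrt{\eta\,\#I_{j+1}}.$$
This proves (8).

Since $\#I_0\le C\eta^{-d}$, it follows from (6) and (8) that $I_N$ is empty. By (C2), the loop $w_N$ has finite corank. $\square$

The next lemma does not use (C1) or (C2).

**Lemma 7.** Let (1) be $r$-controllable on $[0,\tau]$ for some $r$ and $\tau$. Let $w$ be a loop on $[0,\theta]$ of corank $k$, with $0<k<\infty$. Suppose that $\kappa\ge k$ near $(0,w*0_1)$ in $\Gamma_{\theta+1}$. Then there is $\varepsilon>0$ such that (1) is not $\varepsilon$-controllable on any interval.

*Proof.* By (4) and Lemma 1, $\kappa=k$ near $(0,w)$ in $\Gamma_\theta$ and near $(0,w*0_1)$ in $\Gamma_{\theta+1}$. By (5) and Theorem 2, $\pi$ is a submersion from open neighborhoods $\mathcal V,\mathcal V'$ of these points onto submanifolds $\Sigma,\Sigma'$ of codimension $k$ through the origin.

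Choose a continuous local section $x\mapsto(x,u_x)\in\mathcal V$ over $\Sigma$, with $u_0=w$. For small $x\in\Sigma$ we have $(x,u_x*0_1)\in\mathcal V'$. Hence $\Sigma\subset\Sigma'$ near the origin, and so $\Sigma=\Sigma'$ near the origin.

Translations are continuous in $L_2$. We can therefore fix $t\in(0,1)$ with $(0,0_t*w*0_{1-t})\in\mathcal V'$. If $(x,v)$ is small and $x'=\phi_t(x,v)$ lies in $\Sigma$, then
$$(x,\,v*u_{x'}*0_{1-t})\in\mathcal V',$$
and thus $x\in\Sigma$. So near $(0,0)$,
$$\phi_t^{-1}(\Sigma)\subset\Sigma\times L_2([0,t];U).$$
Both sides are submanifolds of codimension $k$, since $\phi_t$ is a submersion. They therefore coincide near $(0,0)$. Consequently, for some $\varepsilon>0$,
$$x\in\Sigma,\quad\|x\|<\varepsilon,\quad\|v\|_{L_2}<\varepsilon\quad\Longrightarrow\quad\phi_t(x,v)\in\Sigma.$$

Consider an input of size less than $\varepsilon$. By first waiting at the origin, we can make its duration a multiple of $t$. Induction over the steps of length $t$ shows that its final state lies in the nowhere dense set $\Sigma$. $\square$

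These preparations lead to the converse of the linear test.

**Theorem 8.** Let (1) satisfy (C1) and (C2).

(a) If the system is $r$-controllable on $[0,\tau]$ for some $r$ and $\tau$, then there is a regular input on some time interval.

(b) The following statements are equivalent.

- (i) For every $r>0$, the system is $r$-controllable on some interval $[0,\tau]$.
- (ii) For every $r>0$, there is a regular loop of size less than $r$.

(c) If $f$ is analytic and (i) holds with $\tau$ independent of $r$, then the loops in (ii) can be chosen with any prescribed duration greater than $(N+1)\tau$.

*Proof.* (a) Let $\bar u$, of duration $\theta$, have the smallest corank $k$ among all admissible inputs of all durations. By Theorem 6, $k$ is finite. Choose an open neighborhood $\mathcal W$ of $(0,\bar u)$ in the domain of $\phi_\theta$ on which $\kappa\le k$. By (4) and minimality, $DS_{\tau+\theta}$ has constant corank $k$ on the open set
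$$\mathcal O=\{v*u:\ v\text{ admissible on }[0,\tau],\ (S_\tau(v),u)\in\mathcal W\}.$$
By Theorem 2 and separability, $S_{\tau+\theta}(\mathcal O)$ is a countable union of submanifolds of codimension $k$. It also contains $\phi_\theta(x,\bar u)$ for all small $x$. Since $P(0,\bar u)$ is surjective, it has an interior point. Baire's theorem gives $k=0$.

(b) The size depends continuously on the input, so (ii) implies (i) by the local surjectivity theorem.

Conversely, assume (i) and fix $r$. Let $w$, of duration $\theta$, have the smallest corank $k$ among all loops of size less than $r$. Theorem 6, applied with $r/(2N)$, shows that $k$ is finite.

Let $(x,u)\in\Gamma_{\theta+1}$ be sufficiently close to $(0,w*0_1)$. By (i), an input $v$ of size less than $(r-|w|)/2$ steers $0$ to $x$. Then $v*u$ is a loop of size less than $r$, and (4) gives
$$k\le\kappa(0,v*u)\le\kappa(x,u).$$
If $k>0$, Lemma 7 contradicts (i). Hence $w$ is regular.

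(c) Fix $r$, and let $w$ be a loop of finite corank, duration $N\tau$ and size less than $r$. For $t>0$, let $\mathcal C_t$ be the connected component of the open set $\{\kappa<\infty\}\subset\Gamma_{N\tau+t}$ that contains $(0,w*0_t)$. It is open, and it contains the whole path $(0,0_s*w*0_{t-s})$, $0\le s\le t$.

Put $k(t)=\min_{\mathcal C_t}\kappa$. By Lemma 1, this value is attained on a dense open subset. Appending $0_s$ maps $\mathcal C_t$ into $\mathcal C_{t+s}$ without increasing $\kappa$, so $k(t)$ is nonincreasing. We claim that
$$k(t)=k(t+s)\quad\Longrightarrow\quad k(t+s)=k(t+2s).\tag{10}$$

Assume the left-hand side. Choose $p=(x,u)\in\mathcal C_t$ with $\kappa(p)=k(t)$, close to $(0,w*0_t)$. Since $\phi_s(\cdot,0_s)$ is a submersion, there is a small $y$ with $\phi_s(y,0_s)=x$. If $p$ is close enough, then
$$(y,0_s*u)\in\mathcal C_{t+s},\qquad(y,0_s*u*0_s)\in\mathcal C_{t+2s}.$$
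The corank equals $k(t)$ near both $p$ and $p'=(x,u*0_s)$. As in Lemma 7, $\pi$ is a submersion near these two points onto submanifolds that are nested near $x$. They therefore agree near $x$ with a single submanifold $\Sigma$.

By density, choose $(\tilde y,v*u')\in\mathcal C_{t+2s}$ of corank $k(t+2s)$ very close to $(y,0_s*u*0_s)$, where $v$ has duration $s$. Put $\tilde x=\phi_s(\tilde y,v)$. Then $(\tilde x,u')$ is close to $p'$, so $\tilde x\in\Sigma$. Hence there is also a point $(\tilde x,u'')\in\mathcal C_t$ close to $p$, and $(\tilde y,v*u'')\in\mathcal C_{t+s}$. By (4) and (5),
$$\kappa(\tilde y,v*u'')=\operatorname{codim}\big(\operatorname{Ran}L(\tilde y,v)+T_{\tilde x}\Sigma\big)=\kappa(\tilde y,v*u').$$
Thus $k(t+s)\le k(t+2s)$, which proves (10).

The function $k(t)$ takes finitely many values, so the left-hand side of (10) holds for some arbitrarily small $t,s>0$. By iteration and monotonicity, $k(t)$ is a constant $k$ on $(0,\infty)$.

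Finally, let $\sigma>0$. By density and the hypothesis, there are points $(x,u)\in\mathcal C_\sigma$ of corank $k$ and inputs $v$ with $S_\tau(v)=x$ for which the loop $w'=v*u$ is arbitrarily close to $0_\tau*w*0_\sigma$. We may then assume $|w'|<r$ and $(0,w')\in\mathcal C_{\tau+\sigma}$. By (4), $w'$ has corank $k$. Moreover, $(0,w'*0_1)$ lies in the open set $\mathcal C_{\tau+\sigma+1}$, on which $\kappa\ge k$. Lemma 7 gives $k=0$. So $w'$ is a regular loop of duration $(N+1)\tau+\sigma$. $\square$

In particular, for analytic $f$ satisfying (C1) and (C2), the system is $r$-controllable on $[0,\tau]$ for all $r,\tau>0$ if and only if it has regular loops of arbitrarily small size and duration.

Statement (i) concerns only trajectories that start at the origin, and it asks for no regularity of the input as a function of the target. It nevertheless has the following consequences.

**Corollary 9.** Assume (C1), (C2) and statement (i). For every $r>0$ there are $\theta,\mu>0$ with the following properties.

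1. Every $x_0$ with $\|x_0\|<\mu$ can be steered to every $x_1$ with $\|x_1\|<\mu$ in time $\theta$, by an input of norm less than $r$ that is a $C^1$ function of $(x_0,x_1)$.
2. These transfers remain possible, with inputs of norm less than $r$, if $f$ and $B$ are replaced by a $C^1$ map $\tilde f$ and an operator $\tilde B$ with
$$\sup_{\|x\|\le r}\big(\|\tilde f(x)-f(x)\|+\|D\tilde f(x)-Df(x)\|\big)+\|\tilde B-B\|<\mu.$$

*Proof.* Let $w$ be a regular loop on $[0,\theta]$ with $|w|<r$, and let $R$ be a bounded right inverse of $L_w$. The map $H(x_0,\zeta)=\phi_\theta(x_0,w+R\zeta)$ satisfies $H(0,0)=0$ and $D_\zeta H(0,0)=I$. The implicit function theorem gives the first claim.

Let $\tilde H$ be the corresponding map for the perturbed system. For $\|\zeta\|\le\varrho$, Gronwall's lemma keeps the perturbed trajectories within $O(\varrho+\mu)$ of the compact trajectory of $w$. Hence $\|D_\zeta\tilde H-I\|\le1/2$ for small $\varrho$ and $\mu$, and $\tilde H(x_0,0)=O(\mu)$. If $\mu$ is small compared with $\varrho$, the map $\zeta\mapsto\zeta-\tilde H(x_0,\zeta)+x_1$ is a contraction of the closed ball of radius $\varrho$. Its fixed point gives the required input. $\square$

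## 5. Verification of the Assumptions

We call $f$ *completely continuous* if it maps weakly convergent sequences to norm convergent ones. Wave equations on bounded domains with a subcritical term $F(y)$ are typical examples. For the related linear theory, see Duprez and Olive (2018).

**Theorem 10.** If every $Df(x)$ is compact, then $L_u-L_{0_\theta}$ is compact for every admissible $u$ on $[0,\theta]$, and (C2) holds with $d=0$. If $f$ is completely continuous, then (C1) and (C2) hold, with $d=0$.

*Proof.* If $\Delta x$ solves (2) with $\Delta x(0)=0$, then
$$(L_u-L_{0_\theta})\Delta u=\int_0^\theta T(\theta-t)Df(x(t))\Delta x(t)\,dt.$$
Along a weakly null sequence of inputs, $\Delta x(t)$ is uniformly bounded and weakly null for each $t$. The integral then tends to zero by dominated convergence, so the difference is compact. If one input $u$ has infinite corank, a test sequence with $L_u^*e_n\to0$ thus serves for all inputs on $[0,\theta]$.

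For completely continuous $f$, each $Df(x)$ is compact, as the derivative of a compact map. For $h_n\rightharpoonup0$, both $f(x+h_n)-f(x)$ and $Df(x)h_n$ tend to zero, which gives (C1). $\square$

In the second class, the nonlinearity acts at all frequencies. Let $\Omega$ be a compact Riemannian manifold of dimension $\ell$ without boundary. Let $s>\ell/2$, and take
$$X=H^s(\Omega;\mathbb R^m),\qquad U=H^s(\Omega;\mathbb R^{m'}),$$
with norms defined by $\Lambda^s$, where $\Lambda=(1-\Delta)^{1/2}$. We write $\Psi^k$ for the classical matrix pseudodifferential operators of order $k$. We assume the following, with operators $A,B,Q$ that preserve real functions.

**(H1)** $A\in\Psi^1$ has principal symbol $i\sum_j\lambda_j\Pi_j$. The $\Pi_j$ are constant orthogonal projections of $\mathbb C^m$ with sum $I$. The $\lambda_j$ are real and pairwise distinct at every point of $T^*\Omega\setminus0$.

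**(H2)** $B\in\Psi^0$, and $f(x)=F(\cdot,Qx)$ with $Q\in\Psi^0$ and a smooth function $F$ that vanishes to second order at zero in its second argument.

These assumptions cover systems of wave equations
$$\partial_t^2y-\Delta y=F(\cdot,y,\nabla y,\partial_ty)+b(\cdot)u$$
with smooth $b$, in the state $x=(\Lambda y,\partial_ty)$. They also cover the system
$$\partial_tz+\partial_\xi z=u,\qquad\partial_ty+\partial_\xi y=z^3$$
on the circle. There the zero input has infinite corank, whereas $z=\varphi(t)$ gives a regular loop for every nonzero $\varphi\in C_c^\infty(0,\tau)$ with $\int\varphi^3=0$.

We use three standard facts, see Seeley (1965) and Taylor (1981, 2011).

- Under (H1), $A$ generates a group on every Sobolev space. Adding a term in $\Psi^0$ that depends smoothly on time gives an evolution that preserves smoothness.
- The principal symbol extends continuously to the norm closure $\overline{\Psi^0}$ in the bounded operators on $H^s(\Omega;\mathbb C^m)$. It maps this algebra onto $C(S^*\Omega;\mathbb C^{m\times m})$, and its kernel consists of the compact operators.
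- Smooth superposition operators are smooth on $H^s$ and bounded on bounded sets. Moreover, $\|gh\|_{H^s}\le C(\|g\|_\infty\|h\|_{H^s}+\|g\|_{H^s}\|h\|_\infty)$.

**Theorem 11.** Assume (H1) and (H2), and let $0<\alpha<\min\{1,s-\ell/2\}$. Then (C1) and (C2) hold, with $d=(2\ell+2m-2)/\alpha$.

*Proof.* By Taylor's formula and the product estimate, on bounded sets we have
$$\|f(x+h)-f(x)-Df(x)h\|_{H^s}\le C\|Qh\|_\infty\|Qh\|_{H^s}.$$
The embedding of $H^s$ into $L_\infty$ is compact, so (C1) follows.

Along a trajectory on $[0,\theta]$ of size at most $r$, we have $Df(x(t))=p(t)Q$. Here $p$ is a matrix function, bounded in $C([0,\theta];H^s)$ in terms of $r$. We claim that the complexified Gramian $G$ lies in $\overline{\Psi^0}$, and that its symbol satisfies
$$\|g\|_{C^\alpha(S^*\Omega)}\le C(\theta,r).\tag{11}$$

First consider a linear system of the same form with smooth $p$. Write $A+pQ=A_1+W(t)$, where $W(t)\in\Psi^0$ and $A_1=i\sum_j\Lambda_j\Pi_j$. The scalar operators $\Lambda_j$ have symbols $\lambda_j$ and are chosen symmetric in $H^s$. Let $\omega$ and $b$ be the principal symbols of $W$ and $B$, and put $\omega_j=\Pi_j\omega\Pi_j$. Solve the transport equations
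$$\partial_tg_j=\{\lambda_j,g_j\}+\omega_jg_j+g_j\omega_j^*+\Pi_jbb^*\Pi_j,\qquad g_j(0)=0.\tag{12}$$
Their solutions are homogeneous of degree zero and satisfy $g_j=\Pi_jg_j\Pi_j$. With $Y_0=\sum_j\Pi_j\operatorname{Op}(g_j)\Pi_j$, the operator
$$\partial_tY_0-[A_1,Y_0]-WY_0-Y_0W^*-BB^*$$
has order zero. By (12), the diagonal blocks of its principal symbol $e$ vanish. The remaining blocks are cancelled by a correction of order $-1$, namely
$$Y=Y_0+\operatorname{Op}\Big(\sum_{j\ne k}\frac{\Pi_je\Pi_k}{i(\lambda_j-\lambda_k)}\Big).$$
Thus
$$\partial_tY-[A_1,Y]-WY-YW^*=BB^*+E(t),$$
with $Y(0)\in\Psi^{-1}$ and a smooth family $E(t)\in\Psi^{-1}$.

Let $\Phi(t)$ be the transition operator from time $t$ to time $\theta$. Differentiating $\langle Y(t)\Phi(t)^*\psi,\Phi(t)^*\psi\rangle$ for smooth $\psi$ and integrating gives
$$G=Y(\theta)-\Phi(0)Y(0)\Phi(0)^*-\int_0^\theta\Phi(t)E(t)\Phi(t)^*dt.$$
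The last two terms are compact. Hence $G\in\overline{\Psi^0}$, with symbol $g=\sum_jg_j(\theta)$.

Along the smooth flow on $S^*\Omega$ induced by $\lambda_j$, equation (12) is a linear ordinary differential equation. Gronwall's lemma therefore bounds $\|g\|_{C^\alpha}$ in terms of $\theta$ and $\sup_t\|p(t)\|_{C^\alpha}$.

For general $p$, approximate by smooth functions in $C([0,\theta];H^s)$. The Gramians converge in norm, so their symbols converge uniformly. The Hölder bounds are uniform because $H^s\subset C^\alpha$. This proves (11).

For $\rho=(z_0,\xi_0)\in S^*\Omega$ and a unit vector $\beta\in\mathbb C^m$, normalize in $H^s$ the wave packets
$$\Lambda^{-s}\big(\chi(\sqrt n(z-z_0))e^{in\xi_0\cdot z}\beta\big),$$
where $\chi$ is a bump function in a chart. This gives a complex test sequence $(e_n)$ with
$$\langle Ge_n,e_n\rangle\to\langle g(\rho)\beta,\beta\rangle$$
for every $G\in\Psi^0$, and hence for every $G\in\overline{\Psi^0}$. Replace each $e_n$ by the larger of its real and imaginary parts, normalized. The result is a real test sequence, on which the quadratic form of any Gramian is at most twice as large.

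If $u$ has infinite corank, then $G_u$ is not Fredholm, so $g(\rho)\beta=0$ for some $(\rho,\beta)$. By (11), the test sequences belonging to a net of mesh $c\,\eta^{1/\alpha}$ in $S^*\Omega\times S^{2m-1}$, with $c=c(\theta,r)$ small, have the property required in (C2). This manifold has dimension $2\ell+2m-2$, so $O(\eta^{-d})$ points suffice. $\square$

Theorem 8(a), (b) and Corollary 9 therefore apply to both classes. Part (c) applies whenever $f$ is analytic, for example when $F$ in (H2) is polynomial in its second argument.

## 6. Controllable Systems without Controllable Linearizations

We now show that neither assumption can be omitted. In both examples, $f$ is analytic and $D^2f$ is bounded on bounded sets. They thus satisfy the conditions (B1) and (B2) of Kolar and Schöberl (2020).

Fix a continuous function $\gamma:\mathbb R\to[-1,1]$ with the following property: every continuous function $[0,\theta]\to[-1,1]$, for every $\theta$, is a uniform limit of translates $\gamma(\xi_n+\cdot)$. To construct it, take countable dense sets of such functions for all integer $\theta$, place their members on disjoint intervals, and interpolate linearly in between.

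On $X=\mathbb R\times L_2(\mathbb R)^2$, with $U=\mathbb R\times L_2(\mathbb R)$, consider
$$\begin{aligned}\dot a&=u_0,\\ \partial_tz+\partial_\xi z&=u_1,\\ \partial_ty+\partial_\xi y&=(\gamma(\xi)-\sin a)\,z.\end{aligned}\tag{13}$$
The linear part generates a group, and $f(a,z,y)=(0,0,-z\sin a)$.

**Theorem 12.** System (13) satisfies (C1). For every $\tau>0$, the map $S_\tau$ is surjective, and each sufficiently small target $x_1$ is reached by an input of size at most $C_\tau\|x_1\|^{1/2}$. Nevertheless, $\kappa=\infty$ along every trajectory of every duration.

*Proof.* Weak convergence implies convergence of the scalar component $a$, which gives (C1). In the variables $Z(t,\xi)=z(t,\xi+t)$ and $Y(t,\xi)=y(t,\xi+t)$, the derivatives $\dot a$ and $\partial_tZ$ can be prescribed freely, and
$$\partial_tY=pZ,\qquad p(t,\xi)=\gamma(\xi+t)-\sin a(t).$$

Let $(a_1,Z_1,Y_1)$ be the target in these variables. Choose $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ with $L_2$-orthonormal components in $C_c^\infty(0,\tau/2)$. Let $\varrho>0$ be small, and let $b\in\mathbb R^3$ with $|b|<\varrho$. Put $a=\arcsin(b\cdot\varphi)$ on $[0,\tau/2]$, and let $a$ move linearly from $0$ to $a_1$ afterwards. Take
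$$Z(t,\xi)=\frac t\tau Z_1(\xi)+\beta(\xi)\cdot\varphi(t).$$
With $q(\xi)=\int_0^\tau\gamma(\xi+t)\varphi(t)\,dt$, the condition $Y(\tau)=Y_1$ becomes
$$\beta\cdot(q-b)=Y_1-Z_1\int_0^\tau\frac t\tau\,p\,dt.$$
For almost every $b$, we have $q\ne b$ almost everywhere. The solution $\beta$ parallel to $q-b$ then satisfies
$$|\beta|\le\frac{|Y_1|+\tau|Z_1|}{|q-b|}.$$
For every $q\in\mathbb R^3$, the mean of $|q-b|^{-2}$ over the ball $|b|<\varrho$ is at most $3/\varrho^2$. By Fubini's theorem, some $b$ therefore gives $\|\beta\|_{L_2}\le C_\tau\|x_1\|/\varrho$. The target is reached with size at most $C_\tau(\varrho+\|x_1\|/\varrho)$. For small nonzero targets, take $\varrho=\|x_1\|^{1/2}$.

Now consider any trajectory on $[0,\theta]$. Its linearization with zero initial state satisfies
$$\Delta Y(\theta)=\int_0^\theta\big(p\,\Delta Z-\Delta a\,Z\cos a\big)dt.$$
Apply the defining property of $\gamma$ to the function $\sin a$. By continuity, there are intervals $J_n$, with lengths tending to zero, such that $|p|\le1/n$ on $[0,\theta]\times J_n$. Their normalized indicator functions $e_n$ form a test sequence, and
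$$|\langle\Delta Y(\theta),e_n\rangle|\le C\Big(\frac1n+\int_0^\theta|\langle Z(t),e_n\rangle|\,dt\Big)\|\Delta u\|_{L_2}.$$
The expression in parentheses tends to zero by dominated convergence. Hence $L^*$ tends to zero along the test sequence $(0,0,e_n(\cdot-\theta))$, and the corank is infinite. $\square$

**Remark 13.** For (13), no local right inverse of $S_\tau$ satisfies a Lipschitz estimate at even one point. Otherwise, weak limits of its difference quotients would show that $DS_\tau$ is surjective at the corresponding input.

The second example uses a quadratic surjection with compact derivatives. Degenerate smooth and polynomial surjections are known in Banach space theory, see Bates (1997) and Hájek (1998). Let $(q_j)$ be dense in the unit sphere of $\ell_2$. On $X=\ell_2\times\ell_2$, with $U=\ell_2$, consider
$$\dot z=u,\qquad\dot y=\sum_jz_j^2q_j.\tag{14}$$

**Theorem 14.** System (14) satisfies (C2) and is $r$-controllable on $[0,\tau]$ for all $r,\tau>0$. Every input has infinite corank.

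*Proof.* The operator $\zeta\mapsto2\sum_jz_j\zeta_jq_j$ is the norm limit of its finite sums, so every $Df(x)$ is compact. By Theorem 10, (C2) holds, and each $L_u$ is a compact perturbation of an operator with range $\ell_2\times\{0\}$. Its corank is therefore infinite.

Every $y\in\ell_2$ can be written as $\sum_jc_jq_j$ with $c_j\ge0$ and $\sum_jc_j\le2\|y\|$. To see this, repeatedly subtract from the remainder $y'$ a vector $\|y'\|q_j$ that at least halves its norm.

Take $\varphi\in C_c^\infty(0,\tau/2)$ with $\int\varphi^2=1$. The path $z(t)=\varphi(t)(\sqrt{c_j})_j$ reaches $(0,y)$ at time $\tau/2$. Moving $z$ linearly to $z_1$ on $[\tau/2,\tau]$ then changes $y$ by a known amount of order $\|z_1\|^2$, which can be compensated in the first half. Small targets $x_1$ are thus reached with size $O(\|x_1\|^{1/2})$. $\square$

## 7. Conclusion

For completely continuous nonlinearities and for the hyperbolic systems (H1)–(H2), local exact controllability with arbitrarily small inputs and states can always be established by linearizing along a loop, provided that a longer time interval is allowed. System (13) shows that this is not a property of semilinear systems in general. Its coefficient approximates every possible reference trajectory somewhere on the real line, and the linearization loses its coupling there.

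We do not know whether the longer time interval in Theorem 8 is necessary, or whether the time bound in part (c) holds without analyticity. It also remains open whether the converse holds for Schrödinger equations on general compact manifolds, where the description of the Gramian used in Theorem 11 is not available.
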